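# Minimax Classification with a Single Model: Linear Ascent Loses a Factor of Two, No-Regret Ascent a Factor of K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax training alternates between fitting a classifier to a target prior and moving that prior toward poorly classified classes. Its standard guarantees concern a random mixture of all fitted models, although usually only one model is kept. We ask how good that one model is, when the learner is nearly Bayes-optimal and the $K$ class distributions are arbitrary. Under any no-regret update of the prior, the worst-class error of the models can average nearly $K$ times the max-min risk $R^\dagger$. Under the linear ascent of Choi and Seo, it averages at most $2R^\dagger$, up to small additive terms. We then combine the two updates through a random stopping rule. The resulting mixture is minimax, and a model drawn from it has worst-class error above $\lambda R^\dagger$ with probability at most $1/\lambda$ for every $\lambda\ge2$, again up to additive terms. This is Markov's inequality with no union bound over classes. We also determine the exact trade-off between the error of a mixture and the errors of its members, and our algorithm attains all of it.

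**Index Terms:** Minimax training, adversarial prior, linear ascent, derandomization.

## I. Introduction

A classifier with good average accuracy may fail on an entire class, especially after training on imbalanced data. Minimax training counters this by fitting a model to a target prior, shifting the prior toward the classes on which the model fails, and repeating.

The usual shift is exponential gradient ascent (EGA). No-regret analyses of such updates control the mixture or the average of the fitted models [2]–[4]. Keeping all these models is expensive, and the analyses say little about any one of them. Larsen, Montasser and Zhivotovskiy [5] point out that a model drawn from a minimax mixture is guaranteed only to be within a factor $2K$ of optimal, with probability $1/2$, and that this can be essentially tight.

There are several ways around the difficulty. A majority vote of the models loses a factor of about two [6], and hashing can replace randomness under further conditions [5], [7]. Both keep the ensemble. Guarantees for a single fitted model are known under strong convexity and smoothness [8], which the $0$-$1$ loss lacks.

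Choi and Seo [1] proposed *linear ascent*, which moves the prior along a straight line toward the worst classes. They motivate it by its robustness to noisy error estimates, and their convergence analysis concerns the Bayes risk of the prior. Their experiments, however, report the worst-class accuracy of one network. This raises the question of what a prior update guarantees for the individual models it produces. Our contributions are as follows.

- Linear ascent guarantees a factor of two on average, for all distributions. The worst-case factor for every no-regret update is $K$. With a fixed step size, every model of an EGA run can have worst-class accuracy zero while $R^\dagger=2/K$.
- Running a randomly stopped linear ascent inside EGA gives a minimax mixture whose members obey the tail bound $1/\lambda$. For nearly Bayes-optimal learners, this replaces the factor $2K$ above by $2$.
- If the mixture may lose a factor $\rho\in(1,2]$, the best possible factor for the expected worst-class error of its members is
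$$\beta(\rho)=\rho\left(1+\ln\frac{\rho}{2(\rho-1)}\right).\tag{1}$$
- The Bayes risk under linear ascent reaches half of its maximum, and it can stall there. Consequently [1, Theorem 6] does not hold as stated.

Section II defines the problem and reviews related work. Section III presents the algorithm and its guarantees. Section IV gives the matching negative results, and Section V concludes.

## II. Problem Definition and Related Work

Class $y\in[K]$, where $K\ge2$, has density $p_y$ with respect to a common measure on the instance space. Atoms are allowed. A classifier $h$ has error vector $e(h)$ and worst-class error $W(h)$, given by
$$e_y(h)=\int p_y(x)\,\mathbb 1[h(x)\ne y],\qquad W(h)=\max_y e_y(h).$$
Let $W_M(h)$ be the average of the $M$ largest errors, so that $W_1=W$. For nonnegative weights $w$, the Bayes risk is
$$R(w)=\min_h\langle w,e(h)\rangle=\int\min_i\sum_{y\ne i}w_yp_y(x).$$
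As in [1], we write $R^*=\inf_hW(h)$ for the minimax risk and $R^\dagger=\max_\pi R(\pi)$ for its relaxation, where $\pi$ ranges over priors.

A random classifier $H$ can be judged in two ways. If it is redrawn for each prediction, the relevant quantity is the *mixture error* $A(H)=\max_y\mathbb E\,e_y(H)$. If it is drawn once and deployed, the relevant quantity is $W(H)$. This is the distinction between ex-ante and ex-post guarantees in fair division [9]. Averaging over a maximizing prior, and bounding a maximum by a sum, gives
$$R^\dagger\le A(H)\le\mathbb E\,W(H)\le K\,A(H).\tag{2}$$

### A. Related Work for Inner Minimization

In round $t$, the minimization step receives a prior $\pi^t$ and returns a model $h^t$ with errors $e^t=e(h^t)$. The targeted logit-adjustment loss of [1] builds on [10]. Its ideal minimizer is a Bayes classifier for $\pi^t$ [1, Theorem 2]. We allow any learner satisfying
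$$\langle\pi^t,e^t\rangle\le R(\pi^t)+\varepsilon.\tag{3}$$

The excess risk $\varepsilon$ includes the approximation error of the model family. Some condition of this kind is necessary. If the family consists of $K$ models, each misclassifying exactly one whole class, then their mixture has error $1/K$ and every member has $W=1$.

### B. Related Work for Outer Maximization

The maximization step sees estimates $\hat e^t\in[0,1]^K$, and we assume that
$$\|\hat e^t-e^t\|_\infty\le\zeta.\tag{4}$$
Our bounds hold on every run satisfying (3) and (4). We call a run *exact* if $\varepsilon=\zeta=0$.

EGA sets $\pi^{t+1}_y\propto\pi^t_y\exp(\eta\hat e^t_y)$. We use its standard regret bound [11, Theorem 2.2]. For any payoffs $z^1,\dots,z^N\in[0,1]^K$, the priors $q^n_y\propto\exp(\eta\sum_{k<n}z^k_y)$ with $\eta=\sqrt{8\ln K/N}$ satisfy
$$\max_y\frac1N\sum_nz^n_y\le\frac1N\sum_n\langle q^n,z^n\rangle+\sqrt{\frac{\ln K}{2N}}.\tag{5}$$

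Linear ascent with step size $\alpha\in(0,1)$ sets
$$\pi^{t+1}=(1-\alpha)\pi^t+\alpha v^t,\qquad t=0,1,\dots,\tag{6}$$
where $v^t$ is uniform on the $M$ classes with the largest estimates. Ties are broken arbitrarily.

This is the Frank–Wolfe method applied to $R$. Its usual analysis needs bounded curvature [12], and the curvature of a Bayes risk has no distribution-free bound. Without smoothness the method can fail [13], so nonsmooth variants modify it, for example by smoothing [14]. We analyze the unmodified update.

## III. Proposed Method

### A. Linear Ascent for Finding a Single Model

Abernethy and Wang [15] interpret Frank–Wolfe as a game between follow-the-leader and a best-responding opponent. We combine this view with the folklore fact that predicting the most frequent label so far makes at most about twice as many mistakes as the best fixed label. Put
$$Z_t=(1-\alpha)^{-t},\qquad w^t=Z_t\pi^t,\qquad\delta_t=Z_{t+1}-Z_t=\alpha Z_{t+1}.$$
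Then (6) becomes $w^{t+1}=w^t+\delta_tv^t$. At each instance $x$, the scores $w^t_yp_y(x)$ never decrease, and the Bayes classifier follows their leader.

**Analysis:** The next proposition extends the mistake bound to inexact training and adds two boundary terms, which are needed in Section III-B. Its proof is in Appendix A.

**Proposition 1.** *Let $\xi=K\alpha/M+\sqrt{2K\varepsilon/M}$. Under (3) and (6), for all $0\le s\le T$ and every classifier $g$,*
$$\sum_{t=s}^{T-1}\delta_t\langle v^t,e^t\rangle+R(w^s)+\langle w^s,e(g)\rangle\le2\langle w^T,e(g)\rangle+\xi Z_T.\tag{7}$$

**Theorem 2.** *For any class distributions, any initial prior and any $T\ge1$, linear ascent satisfies*
$$\alpha\sum_{t<T}(1-\alpha)^{T-1-t}\,W_M(h^t)\le2R(\pi^T)+\xi+2\zeta,\tag{8}$$
$$\frac1T\sum_{t<T}W_M(h^t)\le\left(2R^\dagger+\xi+2\zeta\right)\left(1+\frac1{\alpha T}\right).\tag{9}$$

*Proof.* By (4), $\langle v^t,e^t\rangle\ge W_M(h^t)-2\zeta$. Apply (7) with $s=0$ and with $g$ a Bayes classifier for $\pi^T$. Dropping the nonnegative boundary terms and dividing by $Z_T$ gives (8).

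Let $D_T$ be the left side of (8), with $D_0=0$. Since $D_{t+1}-D_t=\alpha(W_M(h^t)-D_t)$, we have
$$\sum_{t<T}W_M(h^t)=\sum_{t<T}D_t+D_T/\alpha.$$
Each $D_t$ is at most $2R^\dagger+\xi+2\zeta$, which gives (9). ∎

In an exact run with $M=1$, the models therefore have long-run average worst-class error at most $2R^\dagger+K\alpha$. No method can improve the constant $2$. Indeed, if two classes overlap only in an atom of mass $a$ under each, then $R^*=a$ and $R^\dagger=a/2$.

Since $W(h^t)\ge R^*\ge R^\dagger$, inequality (8) also controls every prior of such a run:
$$R(\pi^T)\ge\tfrac12\left[\left(1-(1-\alpha)^T\right)R^\dagger-K\alpha\right].\tag{10}$$

**Comparison with EGA:** EGA keeps the time average of each class's error small. It can do so while sacrificing a different class in every round. The left side of (7) charges linear ascent for the worst class of every round, which rules this out. On the other hand, the mixture of the EGA models is asymptotically minimax. We next obtain guarantees of both kinds.

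### B. Random Stopping for Preserving the Target Risk

From now on $M=1$. Let $\Delta=\xi+3\varepsilon+\zeta$ and fix $r\ge R^\dagger+\Delta$. Start linear ascent at a prior $\pi$ and write $\hat W_t=\max_y\hat e^t_y$. For $\theta\in(0,1]$, define the stopping time
$$s(\theta)=\min\{t:\hat W_t\le r\max(2,1/\theta)\}.\tag{11}$$
Stopping later gives a better bound on the worst class, but the model may then be poor for the starting prior $\pi$. A uniform choice of $\theta$ keeps the expected risk under $\pi$ at most $r$.

**Proposition 3.** *For every starting prior $\pi$, all the times $s(\theta)$ are at most $\alpha^{-1}\ln(2r/\Delta)$, and*
$$\int_0^1\langle\pi,e^{s(\theta)}\rangle\,d\theta\le r.\tag{12}$$

*Proof.* By (4), $\langle v^t,e^t\rangle\ge\hat W_t-\zeta$. Suppose that $\hat W_t>2r$ for all $t<T$. Then (7), with $s=0$ and $g$ a Bayes classifier for $\pi^T$, gives
$$(2r-\zeta)(Z_T-1)\le(2R^\dagger+\xi)Z_T.$$
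Hence $e^{\alpha T}\le Z_T\le2r/\Delta$, which proves the first claim.

Now let $T=s(1/2)$, so that $s(\theta)=T$ for all $\theta\ge1/2$. For $\theta\le1/2$, apply (7) with $s=s(\theta)$ and $g=h^T$. By (3) and the coordinatewise inequality $w^s\ge\pi$,
$$R(w^s)\ge\langle\pi,e^s\rangle-\varepsilon Z_T,\qquad\langle w^s,e^T\rangle\ge\langle\pi,e^T\rangle,\qquad\langle w^T,e^T\rangle\le(R^\dagger+\varepsilon)Z_T.$$
Therefore
$$\sum_{t=s(\theta)}^{T-1}\delta_t\hat W_t+\langle\pi,e^{s(\theta)}\rangle+\langle\pi,e^T\rangle\le(2R^\dagger+\Delta)Z_T\le2rZ_T.\tag{13}$$

Integrate (13) over $\theta\in(0,1/2]$. The right side becomes $rZ_T$, and the two inner products become the left side of (12). By (11), a round $t<T$ appears in the sum whenever $\theta\le r/\hat W_t$, and $r/\hat W_t<1/2$. So the integral of the sum is at least
$$\sum_{t<T}\delta_t\hat W_t\cdot\frac r{\hat W_t}=r(Z_T-1).$$
Subtracting proves (12). ∎

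### C. Min-Max Algorithm Description

Inequality (12) is all that the analysis of EGA requires from its minimization step. We can therefore use the stopped ascent as that step.

> **Algorithm 1: EGA with randomly stopped linear ascent**
>
> **Input:** $\alpha$, $N$, $r\ge R^\dagger+\Delta$, and $\rho\in[1,2]$.
>
> 1. Let $q^1$ be uniform and $\eta=\sqrt{8\ln K/N}$.
> 2. For $n=1,\dots,N$:
>    - Run linear ascent from $q^n$ until $\hat W_t\le2r$.
>    - Let $h_{n,\theta}$ be its model at time $s(\theta)$, and let $z^n=\int_0^1\hat e^{s(\theta)}d\theta$, a finite weighted sum.
>    - Set $q^{n+1}_y\propto q^n_y\exp(\eta z^n_y)$.
>
> **Output:** $H_\rho=h_{n,\theta}$, with $n$ uniform on $[N]$ and, independently, $\theta$ uniform on $(1-1/\rho,1]$.

The pair $(n,\theta)$ can be drawn in advance, so only one trained model has to be kept.

**Theorem 4.** *For any class distributions and any $\rho\in[1,2]$,*
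$$A(H_\rho)\le\rho\left(r+2\zeta+\sqrt{\frac{\ln K}{2N}}\right),\tag{14}$$
$$\Pr[W(H_\rho)>\lambda r+\zeta]\le\left(1-\rho+\frac\rho\lambda\right)_+\quad\text{for all }\lambda\ge2.\tag{15}$$
*If $\rho>1$, then also $\mathbb E\,W(H_\rho)\le\beta(\rho)r+\zeta$. All probabilities refer to the draw of $(n,\theta)$.*

*Proof.* Proposition 3 and (4) give $\langle q^n,z^n\rangle\le r+\zeta$. Then (5) and (4) give (14) for $\rho=1$. For general $\rho$, the density of $\theta$ is at most $\rho$, so $A(H_\rho)\le\rho A(H_1)$.

By (11) and (4), $W(h_{n,\theta})\le r\max(2,1/\theta)+\zeta$. The event in (15) thus requires $\theta<1/\lambda$, which has the stated probability. Integrating this tail proves the last claim, because
$$2+\int_2^\infty\left(1-\rho+\frac\rho\lambda\right)_+d\lambda=\beta(\rho).\tag{16}$$
∎

**Choice of Parameters:** A suitable $r$ can be found from $N$ rounds of plain EGA. By (2)–(5), the average of $\langle\pi^t,\hat e^t\rangle$ in that run lies between $R^\dagger-\zeta-\sqrt{\ln K/(2N)}$ and $R^\dagger+\varepsilon+\zeta$. In exact runs, taking $\alpha=\gamma/K$ and $N=\lceil\gamma^{-2}\ln K\rceil$ makes both $r-R^\dagger$ and the regret term $O(\gamma)$. The algorithm then uses $O(K\gamma^{-3}\ln K\ln(1/\gamma))$ minimization steps.

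**Extension to Groups:** The results of this section also hold for the worst of $K$ groups with arbitrary joint densities $p_i(x,y)$. The only change is given at the end of Appendix A.

## IV. Worst-Case Results

All runs in this section are exact. Any probability mass left unspecified sits on an instance private to its class.

### A. Results for No-Regret Updates

An update has *no regret* if $\max_y\sum_{t<T}e^t_y-\sum_{t<T}\langle\pi^t,e^t\rangle\le o(T)$. In that case the uniform mixture $H_T$ of the first $T$ models satisfies $A(H_T)\to R^\dagger$. By (2), their average worst-class error is then asymptotically at most $KR^\dagger$. This factor cannot be lowered, as proved in Appendix B.

**Theorem 5.** *For every $K\ge2$ and $\gamma\in(0,1/2]$, there is a problem with $R^\dagger=\gamma^{K-1}$ on which every sequence of classifiers with $A(H_T)\to R^\dagger$ satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}W(h^t)\ge\bigl(K-(K-1)\gamma\bigr)R^\dagger.$$

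Here $R^\dagger$ is exponentially small in $K$. For EGA with a fixed step size, the failure also occurs at moderate error levels, and choosing the best checkpoint does not help.

**Proposition 6.** *For every even $K\ge4$, there is a problem with $R^\dagger=2/K$ with the following property. For every $\eta>0$, there is a positive initial prior from which EGA has $W(h^t)=1$ for all $t$.*

*Proof.* Split the classes into $m=K/2$ pairs. Pair $i$ consists of classes $i$ and $i'$, which share one instance with masses $1$ and $1/(m-1)$. Assigning that instance to $i'$ with probability $1/m$ gives both classes error $1/m$. The prior $(1/m,1-1/m)$ on one pair has Bayes risk $1/m$. Hence $R^\dagger=1/m$.

Let
$$b_i=\frac{m-1}{\eta}\ln\frac{(m-1)\pi_i}{\pi_{i'}}.$$
If $b_i>0$, class $i$ receives the shared instance, and EGA decreases $b_i$ by $1$. If $b_i<0$, class $i$ has error $1$, and $b_i$ increases by $m-1$. This rule permutes the $m$ values $-\frac12,\frac12,\dots,m-\frac32$ cyclically. Start each pair at a different one of these values. In every round, some $b_i$ is then negative. ∎

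On the same problem, linear ascent has long-run average worst-class error at most $4/K+K\alpha$ from every initial prior.

### B. Results for Arbitrary Mixtures

The whole tail bound in Theorem 4 is optimal, even among mixtures of classifiers that are not Bayes for any prior. The proof is in Appendix C.

**Theorem 7.** *For every even $K$, there is a problem with $R^\dagger=1/K$ such that, for every $\rho\in[1,2]$, every random classifier with $A(H)\le\rho R^\dagger$ satisfies $W(H)\ge2R^\dagger$ and*
$$\Pr[W(H)>\lambda R^\dagger]\ge1-\rho+\frac\rho\lambda-\frac\rho K\quad\text{for all }\lambda\ge2.$$
*For fixed $\rho>1$, it follows that $\mathbb E\,W(H)\ge(\beta(\rho)-o(1))R^\dagger$ as $K\to\infty$.*

By (16), $\beta(2)=2$ and $\beta(\rho)>2$ for $\rho<2$. Thus a method that guarantees the factor $2$ for its average model cannot guarantee a factor below $2$ for its mixture. Linear ascent attains this endpoint of the trade-off.

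### C. Results for the Prior under Linear Ascent

Theorem 6 of [1] asserts that if $R$ is differentiable and $M=1$, then eventually $R^\dagger-R(\pi^t)\le2\sqrt2K^{3/2}\alpha$. The next result, proved in Appendix D, shows that differentiability does not suffice.

**Proposition 8.** *Let $a\in(0,1/2]$, $\alpha\in(0,1)$ and $\nu>0$. There are a three-class problem, with $R$ continuously differentiable on the whole simplex, and a positive initial prior such that*
$$\limsup_{t\to\infty}R(\pi^t)<\frac a2,\qquad R^\dagger\ge\frac a{1+a}-\nu.$$

For $a=1/3$ the gap exceeds $1/12-\nu$, whereas the asserted bound is below $0.074$ for all $\alpha\le1/200$. Taking $a$ and $\nu/a$ small shows that the factor $1/2$ in (10) is optimal. The problem depends on $\alpha$, so this does not conflict with convergence as $\alpha\to0$ on a fixed problem of bounded curvature.

## V. Conclusion

Linear ascent has an advantage over EGA that exists even without estimation noise: its individual models are, on average, within a factor of two of the max-min risk. A random stopping rule lets it serve as the inner step of EGA, and the combination attains the optimal trade-off between a mixture and its members. The results are theoretical and conditional on the training and estimation accuracies in (3) and (4). We do not determine how many samples are needed to reach those accuracies.

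## Appendix A: Proof of Proposition 1

Fix $\sigma>0$. Write $u^t_y=w^t_yp_y(x)$ and $d^t_y=u^{t+1}_y-u^t_y$, suppressing $x$. Then $0\le d^t_y\le\delta_tp_y/M$, and
$$\delta_t\langle v^t,e^t\rangle=\int\sum_{y\ne h^t(x)}d^t_y.\tag{17}$$
Call class $y$ *clear* at $(x,t)$ if $u^t_y>u^t_i+\sigma p_y$ for all $i\ne y$. At most one class is clear. We bound the terms of (17) separately for clear classes and for the others.

*Clear classes.* If $y$ is clear and $h^t(x)\ne y$, then
$$\sigma p_y\le\max_iu^t_i-u^t_{h^t(x)}.$$
The right side is nonnegative everywhere, and its integral is at most $\varepsilon Z_t$ by (3). Since $\delta_tZ_t\le(Z_{t+1}^2-Z_t^2)/2$, clear classes contribute in total at most
$$\sum_{t=s}^{T-1}\frac{\delta_t}M\cdot\frac{\varepsilon Z_t}\sigma\le\frac{\varepsilon Z_T^2}{2M\sigma}.\tag{18}$$

*Other classes.* Fix $x$. Let $c_y$ be the sum of $d^t_y$ over those $t\in[s,T)$ at which $y$ is not clear. The remaining contribution at $x$ is at most $\sum_yc_y$. Put
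$$j=g(x),\qquad\ell=\sum_{y\ne j}u^T_y,\qquad b=\min_i\sum_{y\ne i}u^s_y.$$
Telescoping gives
$$\sum_{y\ne j}(c_y+u^s_y)\le\ell.\tag{19}$$
We claim that also
$$c_j+b\le\ell+(\sigma+\alpha Z_T/M)\,p_j.\tag{20}$$

If $j$ is clear throughout $[s,T)$, then $c_j=0$ and $b\le\sum_{y\ne j}u^s_y\le\ell$. Otherwise, let $t$ be the last time in $[s,T)$ at which $j$ is not clear. Choose $i\ne j$ with $u^t_j\le u^t_i+\sigma p_j$. Then
$$c_j\le u^{t+1}_j-u^s_j\le u^t_i-u^s_j+(\sigma+\delta_t/M)p_j,\qquad b\le u^s_j+\sum_{y\ne i,j}u^s_y.$$
Adding these proves (20), because the scores never decrease and $\delta_t\le\alpha Z_T$.

Now add (19) and (20) and integrate. The integrals of $b$, of $\sum_{y\ne j}u^s_y$ and of $\ell$ are $R(w^s)$, $\langle w^s,e(g)\rangle$ and $\langle w^T,e(g)\rangle$. Also $\int p_{g(x)}(x)\le K$. Together with (18), this bounds the left side of (7) by
$$2\langle w^T,e(g)\rangle+\frac{K\alpha Z_T}M+K\sigma+\frac{\varepsilon Z_T^2}{2M\sigma}.$$
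Taking the infimum over $\sigma>0$ proves (7). ∎

For groups, let $e_i(h)$ be the error on group $i$. Use the scores $u^t_y=\sum_iw^t_ip_i(x,y)$, and replace $p_y(x)$ elsewhere in this proof by $\sum_ip_i(x,y)$. Every step remains valid.

## Appendix B: Proof of Theorem 5

Let $R_0=\gamma^{K-1}$. Each class $i<K$ has mass $R_0\gamma^{-i}$ on an instance $x_i$. Class $K$ has mass
$$a=\frac{R_0}{\sum_{i<K}(1-\gamma^i)}$$
on each $x_i$. These masses are valid, since $(K-1)a\le R_0/(1-\gamma)\le1$.

For a random classifier $H$, let $q_i=\Pr[H(x_i)\ne i]$. Then
$$\mathbb E\,e_i(H)\ge R_0\gamma^{-i}q_i,\qquad\mathbb E\,e_K(H)\ge a\sum_{i<K}(1-q_i)=R_0+a\sum_{i<K}(\gamma^i-q_i).\tag{21}$$
So $A(H)\ge R_0$. Equality is attained by assigning $x_i$ to class $K$ with probability $\gamma^i$ and to class $i$ otherwise. The minimax theorem for finite games gives $R^\dagger=R_0$.

Suppose that $A(H_T)\to R_0$. The first inequality in (21) gives $\limsup q_i\le\gamma^i$ for each $i$. The second then forces $q_i\to\gamma^i$.

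Every classifier has $W\ge R_0$ by (2), and $\Pr[W(H_T)\ge R_0\gamma^{-i}]\ge q_i$. Integrating the tail gives
$$\mathbb E\,W(H_T)\ge R_0+\sum_{i<K}q_iR_0(\gamma^{-i}-\gamma^{1-i})\longrightarrow R_0\bigl(1+(K-1)(1-\gamma)\bigr).$$
∎

## Appendix C: Proof of Theorem 7

For $i=1,\dots,K/2$, let classes $i$ and $i'$ share an instance $x_i$ with masses $1/i$ and $1/(K-i)$. Assigning $x_i$ to $i'$ with probability $i/K$, and to $i$ otherwise, gives every class error $1/K$. In the last pair both masses are $2/K$, so the uniform prior on that pair has Bayes risk $1/K$. Hence $R^\dagger=1/K$. The same pair forces $W\ge2R^\dagger$ for every classifier.

Suppose that $A(H)\le\rho/K$, and let $q_i=\Pr[H(x_i)=i']$. The bound for class $i'$ gives $(1-q_i)/(K-i)\le\rho/K$. Therefore
$$\Pr[W(H)\ge1/i]\ge q_i\ge1-\rho+\rho i/K.$$

Given $\lambda\ge2$, let $i$ be the largest integer strictly below $K/\lambda$. If $i=0$, the claimed lower bound is nonpositive. Otherwise $1/i>\lambda R^\dagger$ and $i/K\ge1/\lambda-1/K$, which proves it.

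The bound on $\mathbb E\,W(H)$ follows by integrating the tail and applying monotone convergence and (16). ∎

## Appendix D: Proof of Proposition 8

Let $\gamma>0$ be sufficiently small in terms of $a$, $\alpha$ and $\nu$. Take two disjoint copies $I$ and $J$ of $[0,1]$, with the following masses.

| Class | Mass on $I$ | Mass on $J$ |
|---|---|---|
| 1 | $a$ | $1-a$ |
| 2 | $a$ | $\gamma$ |
| 3 | $\gamma$ | $a-2\gamma$ |

On each interval, the density of class $y$ is its mass times $1+\gamma(y-2)(2x-1)$. These densities are positive, affine and pairwise non-proportional. For every prior, the maximizer of $\pi_yp_y(x)$ is therefore unique almost everywhere on $I\cup J$. Private instances contribute nothing to $R$, so dominated convergence shows that $R$ is continuously differentiable.

At the prior $(a,a,1-a)/(1+a)$, the Bayes risk tends to
$$\frac{a^2+a(1-a)}{1+a}=\frac a{1+a}$$
as $\gamma\to0$. This gives the bound on $R^\dagger$.

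Now define
$$P=\frac{(1,\,1-\alpha,\,0)}{2-\alpha},\qquad Q=\frac{(1-\alpha,\,1,\,0)}{2-\alpha}.$$
Consider a positive prior within $2\gamma$ of $P$ or $Q$ in each coordinate. For small $\gamma$, its Bayes classifier assigns $J$ to class 1, and assigns $I$ to whichever of classes 1 and 2 has the larger prior. The error vector is $(0,a+\gamma,a-\gamma)$ near $P$ and $(a,\gamma,a-\gamma)$ near $Q$.

Linear ascent thus selects class 2 near $P$ and class 1 near $Q$. These two updates map $P$ to $Q$ and $Q$ to $P$. They preserve positivity and contract distances by $1-\alpha$. Starting from $P+\gamma(-1,-1,2)$, the priors converge to this two-cycle. Hence, for small $\gamma$,
$$\limsup_{t\to\infty}R(\pi^t)\le a\,\frac{1-\alpha}{2-\alpha}+\gamma<\frac a2.$$
∎
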